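# Does Coupled Structured Matrix Factorization Need Pure Pixels? Sharp Recovery Rates for Hyperspectral Super-Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Wu and Ma bounded the recovery error of coupled structured matrix factorization (CoSMF) for noiseless hyperspectral super-resolution. They assumed sparse abundances, pure pixels and a strong spectral dominance condition. We prove a smaller bound under weaker assumptions, and a second bound that needs neither pure pixels nor dominance. Both are stable under noise. In the random model of Liu et al., with $N$ endmembers and $M$ bands, the required number of bands falls from order $N^2\log N$ to $N$ for large $N$, and the bound improves by a factor of order $N^2$. Apart from conditioning and blur factors, the worst-case error has order $(\log N)/M$ with pure pixels. Without them it has order $(N/M)^{1/K}$ when each hyperspectral pixel mixes at most a fixed number $K\ge2$ of materials. We give matching lower bounds for both orders.

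## 1. Introduction

Hyperspectral super-resolution (HSR) fuses a multispectral (MS) image, which has few bands, with a hyperspectral (HS) image, which has few pixels. A standard method factors the two images jointly, as in coupled non-negative matrix factorization (CNMF) [1] and the CoSMF formulation of Wei et al. [2]. The factors are rarely unique, so one would like to know how far an optimal solution can be from the true image.

The closest earlier work is by Liu, Wu and Ma [3], whose theorem is the strongest guarantee for this formulation that we know of. It builds on the analysis of a decoupled method by Li, Ma and Wu [4]. Other recovery theorems for HSR mostly concern tensor formulations, which impose low-rank spatial structure [5, 6, 7]. For a single matrix, uniqueness is known when the factors lie suitably on the boundary of their constraint sets [8, 9]. Robustness is known for the minimum-volume criterion with sufficiently scattered abundances [10]. Those results do not cover CoSMF, which has no volume penalty, when reflectances lie strictly between 0 and 1.

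This paper strengthens the theorem of [3] in three ways. First, we weaken its assumptions and lower its bound on every instance that it covers. Second, we give a guarantee for scenes without pure pixels. Third, we prove lower bounds that identify the correct rates in both cases. We also show that the upper bounds tolerate noise.

We write $[N]=\{1,\dots,N\}$. For a matrix $X$, $x_j$ is the $j$th column and $X_J$ keeps the columns in $J$. For a vector $z$, $z^I$ keeps the entries in $I$. The unit vectors are $e_n$, and $(x)_+=\max\{x,0\}$. Inequalities, moduli and minima of vectors are entrywise. The unit simplex is $\mathcal U^N$, and $\mathcal U^{N\times L}$ is the set of matrices with $L$ columns in it.

## 2. Model

We use the model of [3]. The true image has $M$ bands, $L$ pixels and $N\ge2$ materials:
$$\bar X=\bar A\bar S,\qquad \bar A\in[0,1]^{M\times N},\qquad \bar S\in\mathcal U^{N\times L}.$$
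The observations are
$$Y_{\rm M}=F\bar X,\qquad Y_{\rm H}=\bar XG.$$
Here $F\in\mathbb R^{M_{\rm M}\times M}$ is the spectral response. The spatial response $G\in\mathbb R^{L\times L_{\rm H}}$ is non-negative, and its columns sum to one. HS pixel $i$ averages over the *window* $\mathcal L_i=\{j:g_{ji}>0\}$. The windows cover all pixels and may overlap. We call $(\bar S,G)$ a *scene*.

Put $\bar S'=\bar SG$, $J_i=\operatorname{supp}(\bar s_i')$ and $I_i=[N]\setminus J_i$. Non-negativity gives
$$\bar s_j^{I_i}=0\quad\text{for all } j\in\mathcal L_i. \tag{1}$$
A scene is *$K$-sparse* if $|J_i|\le K$ for all $i$. In the *random model*, taken from [3, Lemma 1], the entries of $\bar A$ are independent and uniform on $[0,1]$.

## 3. Problem Statement

The CoSMF problem is
$$\min_{A\in[0,1]^{M\times N},\ S\in\mathcal U^{N\times L}}\ \|Y_{\rm M}-FAS\|_F^2+\|Y_{\rm H}-ASG\|_F^2. \tag{2}$$
A *solution* is a global minimizer. Without noise, it fits both images exactly. With $X=AS$, we seek bounds on $\mathrm{err}_j=\|x_j-\bar x_j\|_2$ that hold for every solution.

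To state the benchmark, let $K_0$ be the Kruskal rank of $F\bar A$, and let
$$\epsilon=\max_{n\ne l}\ \min_{k:\ \bar a_{kl}<1/N}\frac{1-\bar a_{kn}}{1-N\bar a_{kl}},\qquad \kappa=\max_{\emptyset\neq J\subseteq[N]}\frac{\sigma_{\max}([F\bar A]_{[N]\setminus J})}{\sigma_{\min}([F\bar A]_J)},$$
where an empty minimum is $+\infty$. Theorem 1 of [3] requires Assumptions 1 and 3 below, a $K_0$-sparse scene, and $\epsilon<1/(4N)$. Its conclusion is
$$\mathrm{err}_j\le \epsilon\,\sigma_{\max}(\bar A)\sqrt{1+\kappa^2}\,\Big(4+\frac2{\gamma_j}\Big)C_0. \tag{3}$$
Here $\gamma_j=\max_i g_{ji}$. The constant $C_0$ equals $N/2$ if $K_0\ge N/2$, and $\sqrt{K_0(N-K_0)}$ otherwise.

## 4. The Main Results

We keep the rank condition of [3].

**Assumption 1.** Both $\bar A$ and $\bar S'$ have rank $N$.

The abundance changes that the MS sensor cannot see form the subspace
$$\mathcal N=\{z\in\mathbb R^N:\mathbf 1^Tz=0,\ F\bar Az=0\}.$$
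Such a change is still restricted by the HS image. If an HS pixel is nearly black or nearly white in some band, the pixels that contribute substantially to it have little freedom in that band. For $u\in\mathcal U^N$, we therefore define
$$\mathcal Z(u)=\{z\in\mathcal N:|\bar Az|\le\min(\bar Au,\mathbf 1-\bar Au)\},\qquad \omega(u)=\max_{z\in\mathcal Z(u)}\|\bar Az\|_2 .$$

Sparsity enters through a weaker form of the Kruskal rank condition, whose role was identified in [4, 3].

**Assumption 2.** For each $i$, no nonzero vector of $\mathcal N$ is supported in $J_i$.

Equivalently, the conditioning factors
$$\mu_{i,p}=\max\{\|\bar Az\|_2: z\in\mathcal N,\ \|z^{I_i}\|_p\le1\},\qquad p=1,2,$$
are finite. Note that $\mu_{i,1}\le\mu_{i,2}$.

The remaining two assumptions are needed only for the faster rate. The first is the pure-pixel condition.

**Assumption 3.** For some index set $\mathcal K$, the matrix $\bar S'_{\mathcal K}$ is the identity.

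The second replaces $\epsilon<1/(4N)$. As in [9], we stack the endmembers with their complements, and we also center them:
$$\bar C=\begin{bmatrix}\bar A\\ \mathbf 1\mathbf 1^T-\bar A\end{bmatrix},\qquad \bar B=2\bar A-\mathbf 1\mathbf 1^T,\qquad \zeta=\frac{\min_n\|\bar b_n\|_2^2}{\sqrt M\,\sigma_{\max}(\bar B)} .$$
For $\tau>0$, let
$$\mathcal W_n(\tau)=\Big\{w\ge0:\ w_n=0,\ \sum_l w_l\Big(1-\frac{\bar c_{kl}}\tau\Big)_+\le1-\bar c_{kn}\ \text{ for all }k\in[2M]\Big\},$$
$$\rho_p(\tau)=\max_n\sup_{w\in\mathcal W_n(\tau)}\|w\|_p .$$
Each $\rho_p$ is non-increasing in $\tau$. Both $\rho_1$ and $\rho_\infty$ can be computed by linear programming.

**Assumption 4.** There is $\tau\in(0,3/4]$ with $\rho_1(\tau)<1/4$ and $\rho_\infty(\tau)<\tau$, such that either $\tau\le1/N$ or $\sqrt\tau+\rho_1(\tau)<\zeta$.

The last alternative allows $\tau$ to stay constant as $N$ grows. This is what reduces the required number of bands.

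**Theorem 1.** *Suppose Assumption 1 holds. Consider any solution of (2) and any $j\in\mathcal L_i$.*

*(a) With no further assumption,*
$$\mathrm{err}_j\le\omega(\bar s_i')/g_{ji}.$$

*(b) If Assumptions 2–4 also hold, then for $p=1,2$,*
$$\mathrm{err}_j\le\frac43\,\mu_{i,p}\,\rho_p(3/4)\Big(2+\frac1{g_{ji}}\Big).$$

**Corollary 1.** *The hypotheses of (3) imply Assumptions 1–4. Under them, the bound in Theorem 1(b), with $p=2$ and $g_{ji}=\gamma_j$, is at most $\frac{2\sqrt{N-1}}{3C_0}\le\frac23$ times the bound (3).*

Both statements are proved in Section 5. The gain is much larger in the random model.

**Theorem 2.** *There is an absolute constant $c_1$ such that the following holds in the random model for every $\delta\in(0,1)$.*

*(a) Let $N_\delta=N+\log(3/\delta)$ and $M\ge c_1N_\delta$. With probability at least $1-\delta$, for every $F$ and scene satisfying Assumptions 1–2, every solution and every $j\in\mathcal L_i$,*
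$$\mathrm{err}_j\le c_1\frac{\mu_{i,2}}{g_{ji}}\Big(\frac{N_\delta}{M}\Big)^{1/|J_i|}.$$

*(b) Let $M\ge\max\{N,\,c_1\log(N/\delta)\}$. With probability at least $1-\delta$, Assumption 4 holds, and for every $F$ and scene satisfying Assumptions 1–3, every solution and every $j\in\mathcal L_i$,*
$$\mathrm{err}_j\le c_1\frac{\mu_{i,1}}{g_{ji}}\cdot\frac{\log(N/\delta)}{M}.$$

The proof is in Appendix B. The next lemma, proved in Appendix C, shows that the factors $\mu_{i,p}$ grow no faster in $M$ than the norm of a spectrum.

**Lemma 1.** *In the random model, let $K\le N$ and let $F$ be deterministic with rank at least $K-1$. With probability at least $1-\delta$, every $K$-sparse scene satisfies Assumption 2 and $\mu_{i,2}\le c(N,\delta)\sqrt M$, where $c(N,\delta)$ depends only on $N$ and $\delta$.*

For fixed $N$, $\delta$ and blur weights, the root-mean-square error $\mathrm{err}_j/\sqrt M$ is thus $O(M^{-1/K})$ on every $K$-sparse scene of full rank. Pure pixels improve it to $O(M^{-1})$.

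We now compare Theorem 2(b) with (3). Fix a pair $(n,l)$ and $x\le1$. A given band makes the ratio in the definition of $\epsilon$ at most $x$ with probability $x/(2N)$. For $x=\min\{1,N\log N/(2M)\}$, the probability that no band does so is at least $e^{-Mx/N}\ge N^{-1/2}$. Using $\lfloor N/2\rfloor$ disjoint pairs, we get $\epsilon>x$ with probability tending to one as $N\to\infty$. This has two consequences.

- The condition $\epsilon<1/(4N)$ fails with high probability when $M\le2N^2\log N$. For fixed $\delta$ and large $N$, Theorem 2(b) needs only $M\ge N$, which Assumption 1 requires anyway.
- With high probability, $\sigma_{\max}(\bar A)$ has order $\sqrt{MN}$, so the bound (3) is at least of order $N^2\sqrt{1+\kappa^2}\log N/(\gamma_j\sqrt M)$. Since $\sigma_{\max}(\bar B)=O(\sqrt M)$, inequality (6) below shows that the bound in Theorem 2(b) is smaller by a factor of order at least $N^2$.

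Finally, the bounds tolerate noise and inexact optimization. For a feasible pair $(A,S)$, define its residual $\nu\ge0$ by
$$\nu^2=\|F(X-\bar X)\|_F^2+\|(X-\bar X)G\|_F^2 .$$

**Proposition 1.** *Under the hypotheses of either part of Theorem 1, there is a finite $\Gamma=\Gamma(\bar A,\bar S,F,G)$ such that every feasible pair satisfies the corresponding bound with $\Gamma\nu$ added.*

The proof is in Appendix D. If noise of total Frobenius norm $\eta$ is added to the observations, every minimizer of (2) has $\nu\le2\eta$ by the triangle inequality.

## 5. Proof of Theorem 1

We begin with the change of basis used in [3]. Let $(A,S)$ be a solution and $S'=SG$. The matrix $AS'=\bar A\bar S'$ has rank $N$, so there is an invertible $R$ with
$$\bar A=AR,\qquad S'=R\bar S'.$$
The columns of $S'$ and $\bar S'$ sum to one, and $\bar S'$ has full row rank. Hence $\mathbf 1^TR=\mathbf 1^T$. Put $t_j=R^{-1}s_j$ and $z_j=t_j-\bar s_j$. The MS fit and (1) give
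$$x_j-\bar x_j=\bar Az_j,\qquad z_j\in\mathcal N,\qquad z_j^{I_i}=t_j^{I_i}\quad(j\in\mathcal L_i). \tag{4}$$

For part (a), let $y=\bar A\bar s_i'$ and $g=g_{ji}$. Both $X$ and $\bar X$ are non-negative and average to $y$ over window $i$. So $gx_j$ and $g\bar x_j$ lie between $0$ and $y$, and $g|x_j-\bar x_j|\le y$. The same argument for $\mathbf 1\mathbf 1^T-X$ and $\mathbf 1\mathbf 1^T-\bar X$ gives $g|x_j-\bar x_j|\le\mathbf 1-y$. Therefore
$$g_{ji}z_j\in\mathcal Z(\bar s_i'), \tag{5}$$
which proves (a).

For part (b), Assumption 3 gives $R=S'_{\mathcal K}\in\mathcal U^{N\times N}$. The key step is that such an $R$ is close to a permutation matrix.

**Proposition 2.** *Let $\bar A=AR$ with $A\in[0,1]^{M\times N}$ and $R\in\mathcal U^{N\times N}$, and suppose Assumption 4 holds. After a permutation of its rows, $R=D+W$, where $D$ is diagonal with diagonal entries at least $3/4$, and the $n$th column of $W$ lies in $\mathcal W_n(3/4)$.*

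The proof is in Appendix E. Relabeling the estimated materials does not change $X$, so we may take $R=D+W$. Write $\rho=\rho_p(3/4)$ and $I=I_i$. For every vector $v$, we have $\|Wv\|_p\le\rho\|v\|_1$ and $\|Wv\|_1\le\frac14\|v\|_1$. It follows that
$$1=\|Rt_j\|_1\ge\tfrac34\|t_j\|_1-\tfrac14\|t_j\|_1,$$
so $\|t_j\|_1\le2$. Since $\bar s'_i$ vanishes on $I$,
$$0\le g\,s_j^I\le(R\bar s_i')^I=(W\bar s_i')^I,$$
so $\|s_j^I\|_p\le\rho/g$. The identity $Dt_j=s_j-Wt_j$ now yields
$$\|t_j^I\|_p\le\tfrac43(\rho/g+2\rho).$$
Together with (4) and the definition of $\mu_{i,p}$, this proves (b). ∎

To prove Corollary 1, let $z\in\mathcal N$. As $|J_i|\le K_0$, the matrix $[F\bar A]_{J_i}$ has full column rank. From $[F\bar A]_{J_i}z^{J_i}=-[F\bar A]_{I_i}z^{I_i}$ we get $\|z^{J_i}\|_2\le\kappa\|z^{I_i}\|_2$. This gives Assumption 2. Since $\bar Bz=2\bar Az$, it also gives
$$\mu_{i,2}\le\min\{\sigma_{\max}(\bar A),\tfrac12\sigma_{\max}(\bar B)\}\sqrt{1+\kappa^2}. \tag{6}$$
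Keeping one term at a time in the inequalities defining $\mathcal W_n(1/N)$ shows that $\rho_\infty(1/N)\le\epsilon$. Hence $\rho_1(1/N)\le(N-1)\epsilon<1/4$, and Assumption 4 holds with $\tau=1/N$. Moreover, $\rho_2(3/4)\le\rho_2(1/N)\le\sqrt{N-1}\,\epsilon$ and $C_0\ge\sqrt{N-1}$. Substituting into Theorem 1(b) completes the proof. ∎

## 6. Can the Bounds Be Improved?

One example in [3] shows that exact recovery can fail. The next theorem produces inexact solutions for every full-rank endmember matrix with entries in $(0,1)$, whenever $\mathcal N\ne\{0\}$. Define
$$\lambda_n=\min_k\min\{\bar a_{kn},1-\bar a_{kn}\}.$$

**Theorem 3.** *Let $\bar A\in(0,1)^{M\times N}$ have rank $N$, and let $F$ be arbitrary.*

*(a) Let $u\in\mathcal U^N$ have $K\ge2$ nonzero entries, let $0\ne z\in\mathcal Z(u)$, and let $0<\alpha<1$. There is a $K$-sparse scene satisfying Assumption 1, with $\bar s_1'=u$ and $g_{11}=1/2$, that has a solution with $x_1-\bar x_1=\alpha\bar Az$.*

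*(b) Consider any scene in which $\bar s_i'=e_n$ and $\mathcal L_i$ meets no other window. Let $0<g_{ji}\le1/2$, and let $z\in\mathcal N$ satisfy $\|z^{I_i}\|_1=1$. Some solution has $x_j-\bar x_j=\alpha\bar Az$ with $\alpha=\lambda_n/3$. If $z^{I_i}\ge0$, one may take $\alpha=\min\{1/2,\lambda_n/(6g_{ji})\}$.*

The proof is in Appendix F. By part (a), for every such $\bar A$, every $F$ and every mixed pixel $u$, Theorem 1(a) is tight within a factor of two in the worst case over scenes. The last clause of part (b) shows that the factor $1/g_{ji}$ in Theorem 1(b) cannot be dropped in general.

In the random model, these constructions match the rates of Theorem 2.

**Theorem 4.** *Consider the random model.*

*(a) Let $K\ge2$, let $F$ be deterministic with rank at least $K-1$, and suppose $N\ge2(K+M_{\rm M}+1)$ and $M\ge c_2N$, where $c_2$ is an absolute constant. With probability at least $1-e^{-N/16}-2e^{-N}$, some $K$-sparse scene satisfying Assumptions 1–2, with $g_{11}=1/2$, has a solution with*
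$$\mathrm{err}_1\ge c(K)\sqrt M\,(N/M)^{1/K}.$$
*Here $c(K)>0$ depends only on $K$. On the same event, some spectral response depending on $\bar A$ gives the same conclusion with $\mu_{1,2}$ in place of $\sqrt M$.*

*(b) Let $M\ge N$. With probability at least $1-e^{-\sqrt N}$, the following holds for every $F$ and scene satisfying Assumptions 1–3 whose windows are disjoint and have at least two pixels each. For some solution, some $i$ and some $j\in\mathcal L_i$,*
$$\mathrm{err}_j\ge\mu_{i,1}\frac{\log N}{24M}.$$

The proof is in Appendix G. Part (a) is a worst-case statement: its scene depends on $\bar A$, and its $\bar S'$ may be poorly conditioned. Part (b) applies to every pure-pixel scene of the stated form.

## 7. Conclusion

CoSMF admits a recovery guarantee without pure pixels. In the random model, sparsity alone gives the worst-case rate $(N/M)^{1/K}$, and pure pixels improve it to $(\log N)/M$. Neither order can be lowered. We have not optimized the absolute constants or estimated the noise constant $\Gamma$. Rates for correlated spectra, and the cost of finding a global minimizer, are not addressed here.

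## Appendix

### A. Standard Tools

- **(T1)** [11, Theorem 4.6.1] Let an $m\times N$ matrix, $m\ge N$, have i.i.d. entries of mean 0, variance 1 and modulus at most 3. With probability at least $1-2e^{-t^2}$, all its singular values are within $c_0(\sqrt N+t)$ of $\sqrt m$, where $c_0$ is absolute.
- **(T2)** (Chernoff) A binomial variable with mean $b$ is below $b/2$ with probability at most $e^{-b/8}$. It exceeds $2b$ with probability at most $e^{-b/3}$.
- **(T3)** (Ball [12]) If $b$ is uniform on $[-1,1]^M$ and $\|v\|_2=1$, then the density of $v^Tb$ is at most $1/\sqrt2$.
- **(T4)** (Hoffman [13]) For a fixed, solvable, finite system of linear inequalities, the distance from any point to the solution set is at most a constant times the largest violation at that point.
- **(T5)** (Šidák [14]) If $\xi_k$ are centered and jointly Gaussian, then $P(|\xi_k|\le d_k\text{ for all }k)\ge\prod_kP(|\xi_k|\le d_k)$.

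### B. Proof of Theorem 2

**Part (a).** Let $m=\lceil cN_\delta\rceil$ for a large absolute constant $c\ge2$, and take $c_1$ large enough that $M\ge4m$. Fix a non-empty $J\subseteq[N]$ with complement $I$, and put
$$\theta=(4m/M)^{1/|J|},\qquad \mathcal T=\{k:\bar a_{kn}\le\theta\text{ for all }n\in J\}.$$
The size of $\mathcal T$ is binomial with mean $4m$. By (T2), $|\mathcal T|\ge2m$ except with probability $e^{-N_\delta}$.

Condition on $\mathcal T$. The entries in these rows are independent. They are uniform on $[0,\theta]$ in the columns $J$, and uniform on $[0,1]$ elsewhere. Arrange the first $2m$ of these rows in pairs and take the difference of each pair. Divide the columns in $J$ by $\theta$, and multiply the whole matrix by $\sqrt6$. The resulting $m\times N$ matrix $\Delta$ satisfies the hypotheses of (T1). For large $c$, we thus have $\sigma_{\min}(\Delta)\ge\sqrt m/2$ except with probability $2e^{-N_\delta}$. A union bound over $J$ gives total failure probability at most $3\cdot2^Ne^{-N_\delta}\le\delta$.

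On the good event, take any $u\in\mathcal U^N$ with support $J$ and any $z$ with $|\bar Az|\le\bar Au$. Then $|(\bar Az)_k|\le\theta$ for $k\in\mathcal T$. Let $\tilde z$ equal $\theta z$ on $J$ and $z$ on $I$. Every entry of $\Delta\tilde z$ has modulus at most $2\sqrt6\,\theta$, so
$$\|z^I\|_2\le\|\tilde z\|_2\le4\sqrt6\,\theta .$$
Hence $\omega(\bar s_i')\le10\mu_{i,2}(4m/M)^{1/|J_i|}$, and Theorem 1(a) gives the claim. The good event does not depend on $F$ or the scene.

**Part (b).** The entries of $\bar B$ are uniform on $[-1,1]$. Hoeffding's inequality gives $\min_n\|\bar b_n\|_2^2\ge M/4$ except with probability $Ne^{-M/72}$. Since $M\ge N$, (T1) gives $\sigma_{\max}(\bar B)\le(1+2c_0)\sqrt M$ except with probability $2e^{-M}$. For large $c_1$, it follows that
$$\zeta\ge\zeta_0:=\frac1{4(1+2c_0)}$$
except with probability $\delta/2$.

Set $\tau=\zeta_0^2/4$, $m=(16/\tau)\log(2N^2/\delta)$ and $\theta=m/M$. For large $c_1$ we have $\theta\le1$. Let $\mathcal T_n=\{k:\bar a_{kn}\ge1-\theta\}$. By (T2), for all $n\neq l$,
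$$|\mathcal T_n|\le2m,\qquad |\{k\in\mathcal T_n:\bar a_{kl}\le\tau/2\}|\ge m\tau/4,$$
except with probability $Ne^{-m/3}+N(N-1)e^{-m\tau/16}\le\delta/2$.

Take $w\in\mathcal W_n(\tau)$ and add its defining inequalities over $k\in\mathcal T_n$. Each $w_l$ with $l\ne n$ gets a coefficient of at least $m\tau/8$, and the right-hand side is at most $2m\theta$. Therefore
$$\rho_1(3/4)\le\rho_1(\tau)\le\frac{16\theta}\tau=\frac{256\log(2N^2/\delta)}{\tau^2M}.$$
For large $c_1$ this is less than $\tau$. Since $\tau<\min\{1/4,\zeta_0/2\}$, $\sqrt\tau=\zeta_0/2$ and $\rho_\infty\le\rho_1$, Assumption 4 holds. Theorem 1(b) with $p=1$ finishes the proof. ∎

### C. Proof of Lemma 1

Let $F_0$ consist of $K-1$ orthonormal rows in the row space of $F$. Let $H$ be $F_0\bar B$ with the row $\mathbf 1^T$ appended. Then $H$ has $K$ rows, $\mathcal N\subseteq\ker H$, and $E\|H\|_F^2\le N^2$.

Fix $J$ of size $K$ and $n\in J$. Condition on the other columns of $H_J$, and choose a unit vector $(v,v_0)$ orthogonal to them. For $0<x\le1/4$, we claim that
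$$P(|v^TF_0\bar b_n+v_0|\le x)\le2\sqrt x .$$
If $\|v\|_2^2\ge x$, this follows from (T3). Otherwise $|v_0|\ge\sqrt3/2$, so the event forces $|v^TF_0\bar b_n|\ge1/2$. By Chebyshev's inequality, that has probability at most $4x/3$.

Choose $x=x(N,\delta)$ so that, with probability at least $1-\delta/2$, none of these events occurs for any $(J,n)$. Then $\|H_Jz^J\|_2\ge x\|z^J\|_\infty$ for all $z$ and $J$. By Markov's inequality, $\|H\|_F^2\le2N^2/\delta$ with probability at least $1-\delta/2$. On both events, every $z\in\mathcal N$ satisfies
$$\|z^J\|_\infty\le x^{-1}N\sqrt{2/\delta}\ \|z^{[N]\setminus J}\|_2 .$$
Apply this with any $J\supseteq J_i$ of size $K$, and use $\|\bar Az\|_2\le\sqrt{MN}\|z\|_2$. ∎

### D. Proof of Proposition 1

All implied constants depend only on the true instance. Since $\mathrm{err}_j\le\sqrt M$, it suffices to treat small $\nu$.

Let $\Theta$ be a right inverse of $\bar S'$. For part (b), take the one that selects the columns $\mathcal K$. Put $S'=SG$, $R=S'\Theta$ and $\hat A=AR$. Then $\hat A=XG\Theta=\bar A+O(\nu)$ and $\mathbf 1^TR=\mathbf 1^T\bar S'\Theta=\mathbf 1^T$. For small $\nu$ we have $\sigma_{\min}(\hat A)\ge\sigma_{\min}(\bar A)/2$, so $R$ is invertible. The vector $t_j=R^{-1}s_j$ is $O(1)$ because $\hat At_j=x_j$. Thus $z_j=t_j-\bar s_j$ satisfies
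$$x_j-\bar x_j=\bar Az_j+O(\nu),\qquad \mathbf 1^Tz_j=0,\qquad F\bar Az_j=O(\nu). \tag{7}$$

For part (a), the argument for (5) shows that $g_{ji}z_j$ violates the constraints of $\mathcal Z(\bar s_i')$ by $O(\nu)$. By (T4), it lies within $O(\nu)$ of that set, and the claim follows from (7).

For part (b), we have $R\in\mathcal U^{N\times N}$ and $\hat A\in[0,1]^{M\times N}$. Use hats for quantities computed from $\hat A$, and let $\tau'\in\{\tau,3/4\}$. A vector $w\in\hat{\mathcal W}_n(\tau')$ violates the constraints of $\mathcal W_n(\tau')$ by $O(\nu)(1+\|w\|_1)$. The latter set is bounded. For small $\nu$, (T4) therefore gives first $\|w\|_1=O(1)$, and then
$$\hat\rho_p(\tau')\le\rho_p(\tau')+O(\nu),\qquad p=1,2,\infty.$$
Since $\zeta$ is continuous, $\hat A$ satisfies Assumption 4, and Proposition 2 applies to $\hat A=AR$.

Also, $\hat A(R^{-1}s_i'-\bar s_i')=As_i'-\hat A\bar s_i'=O(\nu)$, so $s_i'=R\bar s_i'+O(\nu)$. The computation in Section 5 now gives
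$$\|z_j^{I_i}\|_p\le\tfrac43\rho_p(3/4)(2+1/g_{ji})+O(\nu).$$
By (7), $z_j$ lies within $O(\nu)$ of $\mathcal N$. The definition of $\mu_{i,p}$ completes the proof. ∎

### E. Proof of Proposition 2

The first step extends the argument of [3, Proposition 2], which uses the threshold $1/N$ and bounds one entry at a time. The second step is what permits a larger threshold.

Form $C$ and $B$ from $A$ as $\bar C$ and $\bar B$ were formed from $\bar A$. Then $\bar C=CR$ and $\bar B=BR$. Call a column $l$ of $R$ *heavy* if $r_{\pi(l),l}\ge\tau$ for some row $\pi(l)$, and fix one such row. Let $\mathcal H$ be the set of heavy columns.

**Step 1: heavy columns occupy distinct rows.** For $l\in\mathcal H$, we have $\bar c_{kl}\ge\tau c_{k,\pi(l)}$ and $c_{k,\pi(l)}\le1$. Hence
$$1-c_{k,\pi(l)}\ge(1-\bar c_{kl}/\tau)_+ . \tag{8}$$
For every $n$,
$$1-\bar c_{kn}=\sum_m r_{mn}(1-c_{km}), \tag{9}$$
and all terms are non-negative. For $n\ne l$, keep only the term $m=\pi(l)$. By (8), $r_{\pi(l),n}e_l\in\mathcal W_n(\tau)$, so $r_{\pi(l),n}\le\rho_\infty(\tau)<\tau$. Thus $\pi$ is injective on $\mathcal H$.

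We may now keep all the terms $m\in\pi(\mathcal H\setminus\{n\})$ in (9). This gives
$$\sum_{l\in\mathcal H\setminus\{n\}}r_{\pi(l),n}\,e_l\in\mathcal W_n(\tau)\qquad\text{for all }n. \tag{10}$$

**Step 2: every column is heavy.** This is clear if $\tau\le1/N$. Otherwise, suppose that $q=N-|\mathcal H|$ is positive. By injectivity, $\mathcal V=[N]\setminus\pi(\mathcal H)$ also has $q$ elements.

Put $\Lambda=\sqrt M\sigma_{\max}(\bar B)$. Since $b_m\in[-1,1]^M$, we have $\|\bar B^Tb_m\|_2\le\Lambda$ for every $m$. By the definition of $\zeta$,
$$q\zeta\Lambda\le\sum_{n\notin\mathcal H}\|\bar b_n\|_2^2=\sum_{n\notin\mathcal H}\sum_m r_{mn}\,\bar b_n^Tb_m .$$
By (10), the terms with $m\in\pi(\mathcal H)$ contribute at most $q\rho_1(\tau)\Lambda$. A column that is not heavy has $\sum_mr_{mn}^2\le\tau$. By the Cauchy–Schwarz inequality, the remaining terms therefore contribute at most
$$\Big(\sum_{n\notin\mathcal H}\sum_{m\in\mathcal V}r_{mn}^2\Big)^{1/2}\Big(\sum_{m\in\mathcal V}\|\bar B^Tb_m\|_2^2\Big)^{1/2}\le\sqrt{q\tau}\cdot\sqrt q\,\Lambda .$$
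We obtain $\zeta\le\rho_1(\tau)+\sqrt\tau$, contrary to Assumption 4.

**Step 3: raising the threshold.** Permute the rows so that $\pi$ is the identity. By (10), the off-diagonal entries of each column sum to less than $1/4$. Every diagonal entry therefore exceeds $3/4$. So (8), and hence (10), holds with $3/4$ in place of $\tau$. ∎

### F. Proof of Theorem 3

Both parts use the familiar device of changing the simplex that encloses the data. Suppose that $T\in\mathbb R^{N\times L}$ satisfies $TG=\bar SG$, and that the columns of $T-\bar S$ lie in $\mathcal N$. Suppose also that $Q$ is invertible, $\bar AQ\in[0,1]^{M\times N}$ and $Q^{-1}T\in\mathcal U^{N\times L}$. Then $(\bar AQ,Q^{-1}T)$ is a solution with $X=\bar AT$.

**Part (a).** Let $J=\operatorname{supp}(u)$ and $I=[N]\setminus J$. Put $v_l=e_l$ for $l\in I$, with one exception. If $z^J$ is a multiple of $u^J$, possibly zero, then $z^I\ne0$, because $z\neq0$ and $\mathbf 1^Tz=0$. In that case pick $l_0\in I$ with $z_{l_0}\ne0$ and any $n_0\in J$, and set $v_{l_0}=(e_{l_0}+e_{n_0})/2$.

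The vectors $u$ and $v_l$ ($l\in I$) are linearly independent, and $z$ is outside their span. Without the exception, this is seen on the coordinates $J$. With the exception, a representation of $z$ must use $v_{l_0}$ with a nonzero coefficient. Then $e_{n_0}$ would be a multiple of $u$, which is impossible since $K\ge2$.

Hence $u+\alpha z$, $u-\alpha z$ and the $v_l$ are linearly independent. Complete them to a basis using unit vectors. All the basis vectors lie in
$$\mathcal P=\{t:\mathbf 1^Tt=1,\ 0<\bar At<\mathbf 1\},$$
which is open in the hyperplane $\mathbf 1^Tt=1$. Dilate their simplex slightly about its centroid, staying inside $\mathcal P$, and let $Q$ list the new vertices. The points $u$, $u\pm\alpha z$ and $v_l$ lie in the relative interior of this simplex. For small $\eta>0$, so do the points $(1-\eta)u+\eta e_n$, $n\in J$.

Build the scene from disjoint two-pixel windows with weights $1/2$ and constant abundance in each window. Use $u$ in the first window. Use one further window for each $v_l$ and for each $(1-\eta)u+\eta e_n$. These vectors are $K$-sparse and span $\mathbb R^N$. Finally, obtain $T$ from $\bar S$ by replacing the two pixels of the first window with $u\pm\alpha z$.

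**Part (b).** All pixels of window $i$ have abundance $e_n$. Let $h=g_{ji}/(1-g_{ji})$, so that $h\le\min\{1,2g_{ji}\}$. Obtain $T$ from $\bar S$ by placing $e_n+\alpha z$ at pixel $j$ and $e_n-h\alpha z$ at the other pixels of the window. Then $TG=\bar SG$.

Let $w_n=0$ and $w_l=3\alpha\max\{-z_l,hz_l\}$ for $l\ne n$. For either choice of $\alpha$, we have $w\ge0$ and $\|w\|_1\le\lambda_n\le1/2$. Let $Q$ be the identity with column $n$ replaced by $(1+\|w\|_1)e_n-w$. Column $n$ of $\bar AQ$ is
$$\bar a_n+\sum_lw_l(\bar a_n-\bar a_l).$$
It differs from $\bar a_n$ by at most $\lambda_n$ in each entry, so it lies in $[0,1]^M$.

For a column $t$ of $T$, the vector $Q^{-1}t$ has $n$th entry $\beta=t_n/(1+\|w\|_1)$ and other entries $t_l+\beta w_l$. These sum to one, and they are non-negative if $t\ge0$. For a modified column, $|z_n|\le1$ and $\alpha\le1/2$ give $\beta\ge1/3$, while $t_l\ge-w_l/3$ for $l\ne n$. Thus $Q^{-1}T\in\mathcal U^{N\times L}$. ∎

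### G. Proof of Theorem 4

**Part (a).** We find a long vector in $\mathcal Z(u)$ by a Gaussian measure argument in the style of Gluskin [15]. Let $u$ be uniform on $J=[K]$, and let $d=\min(\bar Au,\mathbf 1-\bar Au)$. The entries $d_k$ are independent. If $(\bar Au)_k\le x$, then $\bar a_{kn}\le Kx$ for all $n\in J$. By symmetry, $P(d_k\le x)\le2(Kx)^K$.

Let $\Phi(x)$ be the probability that a standard Gaussian variable has modulus at most $x$. Since $1/\Phi(x)=1+\int_x^\infty\Phi'/\Phi^2$, for every $s>0$ we have
$$E\frac1{\Phi(d_k/s)}\le1+h_Ks^K,\qquad h_K=2K^K\int_0^\infty\frac{x^K\Phi'(x)}{\Phi(x)^2}\,dx .$$
The integral is finite because $K\ge2$. Choose $s=(N/(16h_KM))^{1/K}$. By independence, $E\prod_k\Phi(d_k/s)^{-1}\le e^{N/16}$. Markov's inequality then gives
$$\prod_k\Phi(d_k/s)\ge e^{-N/8}$$
except with probability $e^{-N/16}$. For large $c_2$, (T1) gives $\sigma_{\min}(\bar B)\ge\sqrt M/2$ except with probability $2e^{-N}$. Fix $\bar A\in(0,1)^{M\times N}$ with both properties.

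The space $V=\{z\in\mathcal N:z^J=0\}$ has dimension $r\ge N-K-M_{\rm M}-1\ge N/2$. Let $\xi$ be a standard Gaussian vector in $V$, and put $z=s\xi/\sqrt N$. Each entry of $\bar Az$ has standard deviation at most $s$. By (T5), $z\in\mathcal Z(u)$ with probability at least $e^{-N/8}$. On the other hand, the Chernoff bound for a chi-square variable gives
$$P(\|\xi\|_2^2\le r/4)\le(e^{3/4}/4)^{r/2}<e^{-N/8}.$$
So some $z\in V\cap\mathcal Z(u)$ has $\|z\|_2\ge s/\sqrt8$. For this vector,
$$\|\bar Az\|_2=\tfrac12\|\bar Bz\|_2\ge s\sqrt M/12 .$$
Theorem 3(a) with $\alpha=1/2$ gives the first claim. Assumption 2 holds almost surely, since Lemma 1 applies for every $\delta$.

For the second claim, choose a spectral response with $\mathcal N=\operatorname{span}(z)$. This is possible with $N-2$ rows because $\bar A$ has full column rank. The same scene and solution remain valid. The vector $z$ has at least two nonzero entries outside $J$, while each support in the scene has at most one index outside $J$. Hence Assumption 2 holds. Finally, $\mu_{1,2}=\|\bar Az\|_2/\|z\|_2$, so
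$$\mathrm{err}_1=\tfrac12\mu_{1,2}\|z\|_2\ge\mu_{1,2}\,s/6 .$$

**Part (b).** Put $x=\log N/(8M)\le1/4$. The $\lambda_n$ are independent, and
$$P(\lambda_n\ge x)=(1-2x)^M\ge e^{-4xM}=N^{-1/2}.$$
So some $\lambda_n$ is at least $x$, except with probability $e^{-\sqrt N}$. Take a pure window $i$ of that material and a pixel $j$ in it with $g_{ji}\le1/2$. If $\mathcal N=\{0\}$, the claim is trivial. Otherwise, apply Theorem 3(b) to a maximizer in the definition of $\mu_{i,1}$. ∎

## References

[1] N. Yokoya, T. Yairi and A. Iwasaki, "Coupled nonnegative matrix factorization unmixing for hyperspectral and multispectral data fusion," *IEEE Trans. Geosci. Remote Sens.*, 2012.

[2] Q. Wei, J. Bioucas-Dias, N. Dobigeon, J.-Y. Tourneret, M. Chen and S. Godsill, "Multiband image fusion based on spectral unmixing," *IEEE Trans. Geosci. Remote Sens.*, 2016.

[3] H. Liu, R. Wu and W.-K. Ma, "Is there any recovery guarantee with coupled structured matrix factorization for hyperspectral super-resolution?" arXiv:1907.12728, 2019.

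[4] Q. Li, W.-K. Ma and Q. Wu, "Hyperspectral super-resolution: Exact recovery in polynomial time," *IEEE Statistical Signal Processing Workshop*, 2018.

[5] C. I. Kanatsoulis, X. Fu, N. D. Sidiropoulos and W.-K. Ma, "Hyperspectral super-resolution: A coupled tensor factorization approach," arXiv:1804.05307, 2018.

[6] M. Ding and X. Fu, "Rethinking coupled tensor analysis for hyperspectral super-resolution: Recoverable modeling under endmember variability," arXiv:2512.19489, 2025.

[7] J. Song, S. Shrestha and X. Fu, "Unregistered spectral image fusion: Unmixing, adversarial learning, and recoverability," arXiv:2603.21510, 2026.

[8] H. Laurberg, M. G. Christensen, M. D. Plumbley, L. K. Hansen and S. H. Jensen, "Theorems on positive data: On the uniqueness of NMF," *Comput. Intell. Neurosci.*, 2008.

[9] O. Vu Thanh, N. Gillis and F. Lecron, "Bounded simplex-structured matrix factorization: Algorithms, identifiability and applications," arXiv:2209.12638, 2022.

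[10] G. Barbarino, N. Gillis and S. Saha, "Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition," arXiv:2511.04291, 2025.

[11] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[12] K. Ball, "Cube slicing in $\mathbb R^n$," *Proc. Amer. Math. Soc.*, 1986.

[13] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, 1952.

[14] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, 1967.

[15] E. D. Gluskin, "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces," *Math. USSR-Sbornik*, 1989.
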